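# On the Composition of $f$-Divergence Privacy Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Privacy metrics built from $f$-divergences are usually ranked by what they guarantee for one release. We ask which of them keep their guarantee when an adversary combines two conditionally independent releases. A growth condition on $f$ decides whether small budgets remain small. The $\chi^2$-divergence, the strongest of the usual choices, fails this test. For twice continuously differentiable $f$, we give a necessary and sufficient condition for budgets to add, and show that binary releases of a four-valued secret already decide the question. We then solve this condition for the power divergences: budgets of order $\alpha$ add if and only if $(\sqrt5-1)/2\le\alpha\le1$. In particular, squared Hellinger information is not subadditive. The admissible orders below one give bounded metrics that compose additively and convert to and from probabilistic information privacy.

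**Index Terms:** Inference privacy, composition, $f$-information, subadditivity, Hellinger divergence.

## I. Introduction

A sensitive attribute is seldom correlated with only one data set. Several providers may each hold a measurement of it, and each may publish a sanitized version without consulting the others. An adversary reads all of these releases. A privacy guarantee is therefore most useful when the providers' separate guarantees imply one for the combined output.

### A. Composition of Privacy Metrics

For differential privacy, the budgets of independent mechanisms add [2]. Information-theoretic (IT) privacy metrics instead measure an $f$-divergence between the joint law of the secret and the release and the product of their marginals. Wang and Tay [1] interpret these metrics through probabilistic information privacy (IP) [3]. They show that $\chi^2$-divergence privacy is stronger than the metrics based on Kullback–Leibler (KL) divergence and total variation (TV), and they train their sanitizers with it. Their comparison concerns a single release. We ask which metrics in this hierarchy survive a second one.

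The exact form of this question, whether budgets add, is the subadditivity problem for $f$-information raised by Polyanskiy and Wu [4]. Mutual information is subadditive, and symmetrized KL information is additive [5]. The $\chi^2$-information is subadditive for symmetric channels with a uniform binary input [6]. For larger inputs it is not, although it is nearly so for weak symmetric channels on a fixed input alphabet [7].

The closest work is that of Abin and Gohari [8]. They give a sufficient condition on $t^2f''(t)$ and obtain subadditive families beyond the two logarithmic examples. A variant in which the reference law of the output is optimized is treated in [8], [9]. Our advance over [8] is a condition that is also necessary, together with the exact range of subadditive power divergences. We have not determined which orders their condition covers, and do not claim that each individual example is new.

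### B. Contributions

- We characterize the metrics for which two sufficiently private releases are jointly private (Theorem 1). We also show that no budget on the separate releases, for any $f$ that is finite at zero, bounds the $\chi^2$-divergence of the pair (Proposition 1).
- For smooth $f$, we reduce subadditivity to one moment inequality for distributions with four atoms (Theorem 2). This rules out the Hellinger and Jensen–Shannon informations.
- Our main result is that the power divergence of order $\alpha\in\mathbb R$ gives a subadditive information exactly when $(\sqrt5-1)/2\le\alpha\le1$ (Theorem 3).

Section II treats qualitative composition, Section III treats additive composition, and Section IV concludes. The longer proofs are in the appendices.

*Notations:* Random variables take finitely many values, and symbols of probability zero are discarded. Logarithms are natural, $[N]=\{1,\dots,N\}$ and $t_+=\max\{t,0\}$. As in [1], TV is the $\ell_1$ distance.

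## II. Composable IT Privacy Metrics

### A. Definitions

Let $S$ be the private variable and $Y$ a release. The relative disparity is $d(s,y)=p_{S|Y}(s|y)/p_S(s)$. For $f$ convex on $(0,\infty)$ with $f(1)=0$, let
$$I_f(S;Y)=\sum_{s,y}p_S(s)p_Y(y)f(d(s,y)).$$
The condition $I_f(S;Y)\le\eta$ is the $\eta$ $f$-divergence privacy of [1]. We write $f(0)=\lim_{t\downarrow0}f(t)$ and $f'(\infty)=\lim_{t\to\infty}f(t)/t$.

Adding a multiple of $t-1$ to $f$ does not change $I_f$, so we always take $f\ge0$. We call $f$ *regular* if $f(0)<\infty$ and $f(t)>0$ for $t\ne1$. The TV, KL and $\chi^2$-divergences have regular generators.

Throughout, $Y_1$ and $Y_2$ are conditionally independent given $S$. This holds when two providers sanitize conditionally independent measurements with independent noise. Some such assumption is needed, since two bits that are each independent of $S$ can have parity $S$.

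**Definition 1.** The metric $I_f$ is *composable* if for every $\eta>0$ there is $\eta'>0$, independent of the alphabets and distributions, such that $I_f(S;Y_1)\le\eta'$ and $I_f(S;Y_2)\le\eta'$ imply $I_f(S;Y_1,Y_2)\le\eta$. It is *subadditive* if, for all such triples $(S,Y_1,Y_2)$,
$$I_f(S;Y_1,Y_2)\le I_f(S;Y_1)+I_f(S;Y_2).\tag{1}$$

Both properties extend to any fixed number of releases by induction. If $d_1,d_2$ are the disparities of the two releases, that of the pair is
$$d=\frac{d_1d_2}{z},\qquad z=\frac{p_{Y_1,Y_2}(y_1,y_2)}{p_{Y_1}(y_1)p_{Y_2}(y_2)}=\mathbb E[d_1(S,y_1)d_2(S,y_2)].\tag{2}$$
The normalizer $z$ distinguishes our problem from the tensorization of divergences between product measures.

### B. Which Metrics Compose

**Theorem 1.** For regular $f$, the metric $I_f$ is composable if and only if
$$\limsup_{t\to\infty}\frac{f(t^2)}{t\,f(t)}<\infty.\tag{3}$$
If it is subadditive, then $f(t)=O(t\log t)$.

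*Proof:* See Appendix A. ∎

Thus growth of order $t\log^pt$ is allowed for every $p\ge0$, and growth of order $t^\alpha$ is excluded for every $\alpha>1$. For $\chi^2$, even a stronger metric on the separate releases does not help.

**Proposition 1.** For every regular $f$ and all $\eta,M>0$, there are releases with $I_f(S;Y_j)\le\eta$ for $j=1,2$ and $I_{\chi^2}(S;Y_1,Y_2)\ge M$.

*Proof:* Let $S$ be uniform on $\{1,2\}$ with probability $1-a$, and a uniform pair $(S_1,S_2)\in[N]^2$ with probability $a$. Each release is independently erased with probability $1-q$. An unerased $Y_j$ equals $(j,S_j)$ if $S$ is a pair. Otherwise it equals $(S,U_j)$, where $U_1,U_2$ are independent and uniform on $[N]$.

Fix $q,N$ and let $a\to0$. The disparities $d_j$ stay bounded, so $I_f(S;Y_j)\to q(f(0)+f(2))/2$. The output $((1,s_1),(2,s_2))$ occurs only when $S=(s_1,s_2)$. Hence, for every $a>0$,
$$1+I_{\chi^2}(S;Y_1,Y_2)=\sum_{s,y_1,y_2}p(y_1,y_2|s)\,p(s|y_1,y_2)\ge N^2q^2.$$
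Choose $q$ small, then $N$ large, then $a$ small. ∎

**Remark 1.** The *strong* KL and $\chi^2$ metrics of [1], which bound $D_f(p_Y\|p_{Y|S=s})$ for every $s$, do not compose either. Let $S$ be uniform on $[N]$, and let $Y_j$ equal $S$ with probability $q$ and a fresh uniform symbol otherwise. Since $d_j\ge1-q$, both metrics are at most $q/(1-q)$. The event $\{Y_1=Y_2\ne s\}$ has probability at least $q^2(1-1/N)$, but at most $1/N$ given $S=s$. Both metrics of the pair therefore diverge as $N\to\infty$.

## III. Additive Composition

### A. An Exact Criterion

Let $f\in C^2(0,\infty)$, so that our normalization gives $f'(1)=0$. For positive random variables $A,B$ with $\mathbb EA=\mathbb EB=1$, put $z=\mathbb E[AB]$ and
$$G_f(A,B)=\mathbb E\big[A(B-z)f'(A)+B(A-z)f'(B)\big]+z\,\mathbb E\big[f(A)+f(B)-f(AB/z)\big]-f''(1)(z-1).$$

**Theorem 2.** For convex $f\in C^2(0,\infty)$, the following are equivalent.

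(a) $I_f$ is subadditive.

(b) Inequality (1) holds whenever $S$ takes at most four values and $Y_1,Y_2$ are binary.

(c) $G_f(A,B)\ge0$ whenever $(A,B)$ takes at most four values.

*Proof:* Suppose first that both channels have positive entries. We claim that
$$I_f(S;Y_1)+I_f(S;Y_2)-I_f(S;Y_1,Y_2)=\sum_{y_1,y_2}p_{Y_1}(y_1)p_{Y_2}(y_2)\,G_f\big(d_1(S,y_1),d_2(S,y_2)\big).\tag{4}$$
For fixed $s$ and $y_1$, both $d_2$ and $z$ average to one over $y_2\sim p_{Y_2}$. So $A(B-z)f'(A)$ averages to zero and $zf(A)$ averages to $I_f(S;Y_1)$. The same holds with the releases exchanged. By (2), $zf(AB/z)$ averages to $I_f(S;Y_1,Y_2)$, and $z-1$ averages to zero. This proves (4).

(c) ⇒ (a). Fix the atoms of $(A,B)$ and the value $z$. Then $G_f$ is affine in the probabilities, which obey four linear equations. Its minimum is attained with at most four nonzero probabilities, so (c) gives $G_f\ge0$ for every pair. Now (4) proves (1) for positive channels. If a channel has a zero entry, either $f(0)=\infty$ and (1) is trivial, or (1) follows by continuity, since all disparities are at most $1/\min_sp_S(s)$.

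(a) ⇒ (b) is immediate.

(b) ⇒ (c). Let $S=(A,B)$. Given $S$, let $Y_1,Y_2$ be Bernoulli with parameters $\lambda A$ and $\lambda B$, where $\lambda$ is small. The output $1$ has disparity $A$ or $B$. The output $0$ has disparity $1+\varepsilon(1-A)$ or $1+\varepsilon(1-B)$, where $\varepsilon=\lambda/(1-\lambda)$.

Let $U,V$ have mean zero. Regrouping the definition gives
$$G_f(A,B)=-z\,\mathbb E\big[f(AB/z)-f(A)-f'(A)(AB/z-A)\big]+\mathbb E\big[B(A-z)f'(B)+zf(B)\big]-f''(1)(z-1).$$
With $1+\varepsilon V$ in place of $B$, the first term is $O(\varepsilon^2)$. The other two are $\pm\varepsilon f''(1)\mathbb E[AV]+o(\varepsilon)$ and cancel. Thus $G_f(A,1+\varepsilon V)=o(\varepsilon)$, and likewise in the other argument. Expanding the three terms of the original definition gives
$$G_f(1+\varepsilon U,1+\varepsilon V)=\varepsilon^2f''(1)(2-1-1)\mathbb E[UV]+o(\varepsilon^2)=o(\varepsilon^2).$$
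The right side of (4) is therefore $\lambda^2G_f(A,B)+o(\lambda^2)$, and (b) forces $G_f(A,B)\ge0$. ∎

Testing on rarely informative experiments is also a familiar device in the study of information costs [10]. For KL divergence, $G_f=z\log z-z+1$, and for symmetrized KL divergence, $G_f=0$. These recover the two classical examples.

**Corollary 1.** If $f\in C^2(0,\infty)$, $f'(\infty)<\infty$ and $I_f$ is subadditive, then
$$f'(\infty)\ge f(0)+f''(1).\tag{5}$$

*Proof:* Fix $z_0>1$. Let $A=B$ equal $L$ with probability $a=(z_0-1)/L^2$, and $(1-aL)/(1-a)$ otherwise. As $L\to\infty$, we have $z\to z_0$ and
$$G_f(A,A)\to(z_0-1)\big(f'(\infty)-f''(1)\big)-z_0f(1/z_0).$$
This limit is nonnegative by Theorem 2. Divide by $z_0$ and let $z_0\to\infty$. ∎

A symmetric divergence has $f(t)=tf(1/t)$ and hence $f'(\infty)=f(0)$. So no bounded symmetric divergence with $f\in C^2$ and $f''(1)>0$ gives a subadditive metric. This excludes squared Hellinger distance, Jensen–Shannon divergence and triangular discrimination.

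### B. Power Divergences

For $\alpha\in\mathbb R$, define $f_\alpha$ by $f_\alpha''(t)=t^{\alpha-2}$ and $f_\alpha(1)=f_\alpha'(1)=0$, and write $I_\alpha$ for its metric. For $\alpha\ne0,1$,
$$f_\alpha(t)=\frac{1-\alpha+\alpha t-t^\alpha}{\alpha(1-\alpha)}.$$
Up to scaling, the orders $1/2$, $1$ and $2$ give squared Hellinger distance, KL divergence and $\chi^2$-divergence. In this family the obstruction (5) is the only one below order one.

**Theorem 3.** Let $\alpha_*=(\sqrt5-1)/2$. The metric $I_\alpha$ is subadditive if and only if $\alpha_*\le\alpha\le1$.

*Proof:* Theorem 1 excludes $\alpha>1$, and $\alpha=1$ is mutual information. For $\alpha\le0$, (5) fails because $f_\alpha(0)=\infty$. For $0<\alpha<1$, it reads $1/(1-\alpha)\ge1/\alpha+1$, that is, $\alpha^2+\alpha\ge1$.

It remains to prove $G_{f_\alpha}\ge0$ for $\alpha\in[\alpha_*,1)$. Put $\beta=1-\alpha$, so that $\beta\le\alpha^2$ and $\beta<0.382$. Define
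$$u(x)=\beta+\alpha x-x^\alpha\ge0,\qquad h(x)=x^\alpha-1,$$
and note that $u(x)+h(x)=\alpha(x-1)$. Substitution shows that $G:=\alpha\beta\,G_{f_\alpha}(A,B)$ equals
$$z^\beta\mathbb E[(AB)^\alpha]-\alpha\mathbb E[A^\alpha B+AB^\alpha]-\beta z\,\mathbb E[A^\alpha+B^\alpha]+z-\alpha\beta(z-1).$$
Set
$$b=z^\beta-1,\qquad c=\beta(z-1),\qquad w=c-b\ge0,\qquad\theta=\frac{w}{\alpha^2(z-1)}\quad(z>1).$$
Expanding and using $\mathbb EA=\mathbb EB=1$ and $\mathbb E[AB]=z$ gives two further expressions:
$$G=z^{1+\alpha}\Big(\mathbb E[u(A/z)u(B/z)]-\Lambda(1/z)\Big),\tag{6}$$
$$G=\mathbb E[\Psi(A,B)]-w,\tag{7}$$
where
$$\Lambda(\zeta)=\beta^2+(1-\beta^2)\zeta-(1-\alpha\beta)\zeta^\alpha-\alpha\beta\zeta^{1+\alpha},$$
$$\Psi(x,y)=u(x)u(y)+b\,h(x)h(y)+w\,\big(u(x)+u(y)\big).$$
We use (6) for moderate $z$ and (7) for large $z$.

**Lemma 1.** Let $\ell(\zeta)=\max\{0,\,(1-2\zeta)/5,\,1/3-\zeta\}$.

(a) For every $z$, $\mathbb E[u(A/z)u(B/z)]\ge\beta^2\ell(1/z)$.

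(b) We have $\Lambda(1/z)\le\beta^2\ell(1/z)$ if $z\le\min\{9,2^{1/\beta}\}$, and also if $z\ge9$ and $b>\alpha\theta(1+c)$.

**Lemma 2.** Suppose that $b>1$, or that $z\ge9$ and $b\le\alpha\theta(1+c)$. With $\tau=\max\{\theta,b/(1+b)\}$,
$$\Psi(x,y)\ge\tau\alpha^2(x-1)(y-1)\quad\text{for all }x,y\ge0.\tag{8}$$

The lemmas are proved in Appendices B and C. Since $b>1$ is equivalent to $z>2^{1/\beta}$, their hypotheses cover every $z>0$. Under those of Lemma 1(b), (6) gives $G\ge0$. Under those of Lemma 2, $\mathbb E[\Psi(A,B)]\ge\tau\alpha^2(z-1)\ge w$, so (7) gives $G\ge0$. Theorem 2 now yields subadditivity. ∎

### C. Translating to Probabilistic IP

A release achieves $(\epsilon,\delta)$-IP if $\mathbb P(|\log d(S,Y)|>\epsilon)\le\delta$ [1], [3]. When $\delta>0$, this gives no alphabet-free bound on mutual information. It does bound the metrics of order $\alpha\in[\alpha_*,1)$, so these can be converted in both directions while their budgets add.

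**Corollary 2.** Let $\alpha_*\le\alpha<1$, $\beta=1-\alpha$ and $\epsilon>0$.

(a) If $Y_1,\dots,Y_k$ are conditionally independent given $S$ and $I_\alpha(S;Y_j)\le\eta_j$, then the combined release achieves $(\epsilon,\delta)$-IP with
$$\delta=\frac{\alpha\beta\,(\eta_1+\dots+\eta_k)}{\alpha+\beta e^{-\epsilon}-e^{-\beta\epsilon}}.$$

(b) If $Y$ achieves $(\epsilon,\delta)$-IP, then $I_\alpha(S;Y)\le(1-e^{-\epsilon}+\delta)/(\alpha\beta)$.

*Proof:* Let $\gamma(t)=e^{-t}f_\alpha(e^t)$, so that $I_\alpha\ge\mathbb E[\gamma(\log d)]$ under the joint law. We have $\gamma(0)=0$, $\gamma'(t)>0$ for $t>0$, and $\gamma'(-t)=-e^{(1+\beta)t}\gamma'(t)$. Hence $\gamma(t)\ge\gamma(\epsilon)$ for $|t|\ge\epsilon$. Theorem 3 and Markov's inequality give (a).

For (b), convexity gives $f_\alpha(t)\le(1-t)_+/\alpha+(t-1)_+/\beta$. Under the product of the marginals, $(1-d)_+$ and $(d-1)_+$ have the same mean. That mean equals $\mathbb E[(1-1/d)_+]$ under the joint law, which is at most $1-e^{-\epsilon}+\delta$. ∎

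## IV. Conclusion

A metric that is stronger for one release can behave worse for two. Among the power divergences of positive order, those above order one are not composable. Those below $(\sqrt5-1)/2$ are composable, but their budgets do not add. Budgets add exactly on the interval between. Theorem 2 requires smoothness, and an exact criterion for generators with corners remains open.

## Appendix A: Proof of Theorem 1

Let $\phi(t)=f(t)/t$, which is positive and nondecreasing on $(1,\infty)$. Condition (3) says that, for some $C$,
$$\phi(t^2)\le C\phi(t)\quad\text{for all }t\ge2.\tag{9}$$

*Necessity.* Let $S=0$ with probability $1-a$, and let $S=(S_1,S_2)$ be uniform on $[N]^2$ otherwise. Put $Y_j=S_j$ if $S\ne0$. If $S=0$, let $Y_1,Y_2$ be independent and uniform on $[N]$. With $\psi(N)=\phi(N)+(1-1/N)f(0)$,
$$I_f(S;Y_j)=a\psi(N),\qquad I_f(S;Y_1,Y_2)=a\psi(N^2).$$
Take $\eta=1$ and a corresponding $\eta'\le\psi(2)$ in Definition 1. The choice $a=\eta'/\psi(N)$ gives $\psi(N^2)\le\psi(N)/\eta'$ for $N\ge2$. The ratio $\psi/\phi$ is bounded there, and $t^2\le\lfloor t\rfloor^4$ for $t\ge2$, so (9) follows.

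Under subadditivity, the same example gives $\psi(N^2)\le2\psi(N)$. Iteration and monotonicity give $\phi(t)=O(\log t)$.

*Sufficiency.* Iterating (9) bounds $\phi$ by a power of $\log t$, so $\phi(t)/t\to0$. Consider a sequence of triples with $I_f(S;Y_j)\to0$ for $j=1,2$. For each $\varepsilon>0$, regularity gives $C_\varepsilon$ with $|t-1|\le\varepsilon+C_\varepsilon f(t)$. Thus $v_j:=\mathrm{TV}(p_{S,Y_j},p_Sp_{Y_j})\to0$.

Conditional independence gives $\mathrm{TV}(p_{S,Y_1,Y_2},p_Sp_{Y_1}p_{Y_2})\le v_1+v_2$. Marginalizing and using the triangle inequality,
$$\mathrm{TV}(p_{S,Y_1,Y_2},p_Sp_{Y_1,Y_2})\le2(v_1+v_2)\to0.$$
Fix $T\ge8$. Since $f$ is continuous on $[0,T]$, the terms of $I_f(S;Y_1,Y_2)$ with $d\le T$ have sum tending to zero.

The remaining terms sum to $\mathbb E[\phi(d)\mathbf 1\{d>T\}]$ under the joint law. Let $M=\max\{d_1,d_2,1/z\}$. By (2), $d\le M^3$. On $\{d>T\}$ we therefore have $M>T^{1/3}\ge2$ and $\phi(d)\le C^2\phi(M)$. As $\mathbb E[1/z]\le1$,
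$$\mathbb E[\phi(d)\mathbf 1\{d>T\}]\le C^2\Big(I_f(S;Y_1)+I_f(S;Y_2)+\sup_{t>T^{1/3}}\phi(t)/t\Big).$$
Pass to the limit along the sequence, and then let $T\to\infty$. ∎

## Appendix B: Proof of Lemma 1

### Part (a)

The weighted AM–GM inequality gives $x^\alpha\le(\alpha-\beta)x+2\beta\sqrt x$. Equivalently, $u(x)\ge\beta(1-\sqrt x)^2$, which is the refined Young inequality of [11]. For $k>0$, the Cauchy–Schwarz inequality and $2\sqrt{xy}\le x+y$ give
$$(1-\sqrt x)^2(1-\sqrt y)^2\ge\frac{(1+\sqrt{xy})^2}{k+1}-\frac{(\sqrt x+\sqrt y)^2}{k}\ge\frac{1+xy}{k+1}-\frac{(k+2)(x+y)}{k(k+1)}.$$
For $x=A/z$ and $y=B/z$, each of $x$, $y$ and $xy$ has mean $\zeta=1/z$. The choices $k=4$ and $k=2$ give the two nonzero terms of $\ell$.

### Part (b)

Direct expansion gives
$$z^2\Lambda(1/z)=w(1+c)-\alpha^2(z-1)b=c+c^2-b\big(z-\alpha\beta(z-1)\big).\tag{10}$$
Let $z_1=\min\{9,2^{1/\beta}\}$, which exceeds $6$.

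*Step 1: three values of $\Lambda$.* We show that
$$\Lambda(1/2)\le0,\qquad\Lambda(1/4)\le\beta^2/12,\qquad\Lambda(1/z_1)\le\beta^2(1/3-1/z_1).\tag{11}$$
By (10), the inequality $\Lambda(1/z)\le\beta^2l$ is equivalent to
$$F_z(\beta):=\frac{z^\beta-1}{\beta}\big(z-\beta(1-\beta)(z-1)\big)\ge z-1+K\beta,\qquad K=(z-1)^2-lz^2.\tag{12}$$
The first factor of $F_z$ is $\int_0^{\log z}e^{\beta s}ds$. The second lies in $(0,z]$ and decreases for $\beta<1/2$. Hence $F_z'(\beta)\le D:=z^{1+\beta_0}(\log z)^2/2$ for $\beta\le\beta_0<1/2$. If $D\le K$, it suffices to check (12) at $\beta_0$. The following table does so.

| $z$ | $l$ | $\beta_0$ | $K$ | $D$ | $F_z(\beta_0)$ | $z-1+K\beta_0$ |
|---|---|---|---|---|---|---|
| $2$ | $0$ | $0.382$ | $1$ | $<0.63$ | $>1.399$ | $1.382$ |
| $4$ | $1/12$ | $0.382$ | $23/3$ | $<6.6$ | $>6.01$ | $<5.93$ |
| $9$ | $2/9$ | $1/3$ | $46$ | $<45.2$ | $>23.40$ | $<23.34$ |

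Since $z_1=9$ implies $\beta<1/3$, only the case $z_1=2^{1/\beta}<9$ remains. Then $m=1/\beta-1\in[1.6,2.2]$, and (12) with $z=z_1$ and $l=1/3-1/z_1$ becomes
$$1+m^2+m2^{-m}-\tfrac43\,2^m\ge0.$$
The left side exceeds $0.04$ at $m=1.6$ and $0.19$ at $m=2.2$. It is concave on this interval, because its second derivative is
$$2-2^{-m}(2-m\log2)\log2-\tfrac43\,2^m\log^22\le2-0.07-1.94<0.$$
This proves (11).

*Step 2: $z\le2$.* Let
$$g(z)=-z^{1+\alpha}\Lambda(1/z)=(1-\alpha\beta)z+\alpha\beta-z^\alpha(1-\beta^2+\beta^2z).$$
Then $g(1)=g'(1)=0$ and $g''(z)=\alpha\beta z^{\alpha-2}\big(\alpha(1+\beta)-\beta(1+\alpha)z\big)$. So $g$ is convex, and hence nonnegative, up to a point beyond $1$, and is concave afterwards. As $g(2)\ge0$, we have $g\ge0$ on $(0,2]$.

*Step 3: $2\le z\le z_1$.* We have $\Lambda''(\zeta)=\alpha\beta\zeta^{\alpha-2}\big(1-\alpha\beta-\alpha(1+\alpha)\zeta\big)$. For $\zeta\le1/2$, the last factor is at least $(1-\alpha)(2-\alpha)/2>0$. Convexity and (11) give $\Lambda(\zeta)\le\beta^2(1-2\zeta)/5$ on $[1/4,1/2]$ and $\Lambda(\zeta)\le\beta^2(1/3-\zeta)$ on $[1/z_1,1/4]$.

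*Step 4: $z\ge9$ and $b>\alpha\theta(1+c)$.* The hypothesis says that $w(1+c)<\alpha(z-1)b$. By (10), with $\zeta=1/z$,
$$\Lambda(\zeta)<\beta^2(1-\zeta)^2\,\alpha b/c.$$
The ratio $b/c$ is the average of $s^{-\alpha}$ over $[1,z]$, so it decreases in $z$. In the power series of $(1-\beta)(9^\beta-1)/\beta$, every coefficient from the quadratic one onward is negative. Therefore
$$\alpha(9^\beta-1)/\beta\le2.198+0.217\beta-0.645\beta^2<9/4,$$
and $\alpha b/c\le9/32$. Finally, $\frac9{32}(1-\zeta)^2\le\frac13-\zeta$ holds at $\zeta=0$ and $\zeta=1/9$, and by convexity between them. ∎

## Appendix C: Proof of Lemma 2

### Preliminaries

Put $n=1/\beta$, $m=n-1=\alpha/\beta>1.6$ and $r=\beta/\alpha^2=n/m^2$. The assumption $\alpha\ge\alpha_*$ is exactly $r\le1$. Since $z=(1+b)^n$,
$$\frac cb=\int_0^1(1+sb)^m\,ds,\qquad\theta=r\Big(1-\frac bc\Big)<1.\tag{13}$$
For $k\ge0$, define
$$W(k)=\int_0^k\big((1+s)^m-1\big)ds=mk^2\int_0^1(1-s)(1+sk)^{m-1}ds,\tag{14}$$
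so that $w=W(b)$. We have $u(x)=\int_0^{h(x)}((1+s)^{1/m}-1)\,ds$. Young's inequality for mutually inverse functions then gives
$$k\,h(x)\le u(x)+W(k)\qquad(x\ge1,\ k\ge0).\tag{15}$$

We first show that
$$n\ge3\ \Longrightarrow\ \theta\le b/(1+b).\tag{16}$$
Let $t=b/(1+b)$. If $t\ge r$, (13) gives the claim. Otherwise $t<r\le3/n$, and
$$\frac cb\le(1+b)^{n-3}\Big(1+b+\frac{b^2}3\Big)=(1+b)^{n-2}\Big(1+\frac{bt}3\Big)\le(1+b)e^{b(n-3+1/n)}.$$
As $n-3+1/n=1/r-1$, this gives $b/c\ge(1-b(1/r-1))/(1+b)=1-t/r$, which is (16).

If $n<3$, either hypothesis of the lemma implies $b>1$. In all cases, therefore, $\tau<1$ and $\tau\le b$. Write $u_1=u(x)$, $u_2=u(y)$, $h_1=h(x)$ and $h_2=h(y)$. The right side of (8) is $\tau(u_1+h_1)(u_2+h_2)$. By symmetry there are three cases.

### Case 1: $x,y\le1$

Here $-h_1\ge\alpha(1-x)\ge0$, and likewise for $h_2$. Thus $\Psi\ge bh_1h_2\ge\tau\alpha^2(1-x)(1-y)$.

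### Case 2: $x\le1<y$

Let $a=-h_1\in[0,1]$. Since $x\le x^\alpha$, we have $u_1\le\beta a$. Also,
$$u_1=\int_0^a\big(1-(1-s)^{1/m}\big)ds\ge\frac1m\int_0^a\big((1+s/m)^m-1\big)ds=W(a/m).$$
Indeed, both integrands vanish at zero, and their derivatives compare by $(1-s)^{-(m-1)/m}\ge e^{s(m-1)/m}\ge(1+s/m)^{m-1}$. With (15), this yields
$$u_1+u_2\ge ah_2/m.\tag{17}$$

The right side of (8) is nonpositive, so we may replace $\tau$ by any $t\in[0,\tau]$. The difference of the two sides is then
$$\Delta=w(u_1+u_2)-(b-t)ah_2+(1-t)u_1u_2+tau_2-tu_1h_2.$$

Suppose that $b\le\alpha\theta(1+c)$, and take $t=\theta$. Using (17), $u_1\le\beta a$ and $w/m=\alpha\theta c$,
$$\Delta\ge(w/m-b+\alpha\theta)\,ah_2\ge0.$$

Suppose instead that $b>1$. Take $t=b/(1+b)$ and $k=t/(1+mt)$. Since $a\ge nu_1$, the last three terms of $\Delta$ sum to at least $u_1\big((1+mt)u_2-th_2\big)$. By (15), this is at least $-\iota u_1$, where
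$$\iota=(1+mt)W(k)\le\frac t2\big((1+k)^m-1\big)\le\frac{mt^2}{2+mt}.$$
The first bound uses convexity of $(1+s)^m-1$. The second uses $e^v-1\le v/(1-v/2)$ at $v=mk<1$.

By (17), it now suffices to show that $(w-\iota)/m\ge b-t=b^2/(1+b)$. In view of (14), this follows from
$$\int_0^1(1-s)(1+sb)^{m-1}ds\ge\frac1{1+b}+\frac1{(1+b)^2(2+mt)}.$$
The left side increases in $b$ and $m$, and the right side decreases in both. At $b=1$ and $m=1.6$, the left side is $\big((2^{2.6}-1)/2.6-1\big)/1.6>0.592$ and the right side is $1/2+1/11.2<0.590$.

### Case 3: $x,y>1$

Put $\sigma_i=bh_i/u_i$. By (14), $W(k)/k^n$ decreases in $k$. For $0<\lambda\le1$, (15) therefore gives
$$w\ge\lambda^nW(b/\lambda)\ge\lambda^mbh_i-\lambda^nu_i.$$
Hence $w/u_i\ge H(\sigma_i)$, where $H(\sigma)=\max_{0\le\lambda\le1}(\lambda^m\sigma-\lambda^n)$. After dividing (8) by $u_1u_2$, it suffices to show that
$$\Gamma:=1-\tau+H(\sigma_1)+H(\sigma_2)+\frac{b-\tau}{b^2}\sigma_1\sigma_2-\frac\tau b(\sigma_1+\sigma_2)\ge0\quad\text{for }\sigma_1,\sigma_2\ge0.$$
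If $\tau=b/(1+b)$, then $\Gamma=H(\sigma_1)+H(\sigma_2)+(1-\sigma_1)(1-\sigma_2)/(1+b)$. This is nonnegative because $H(\sigma)\ge(\sigma-1)_+$.

Assume from now on that $\tau=\theta>b/(1+b)$. By (16), $n<3$, so $\alpha<2/3$ and $b>1$. Write $\omega=1-\theta$.

*Reduction to one variable.* For $\sigma\ge1/\alpha$ we have $H(\sigma)=\sigma-1$, so $\Gamma$ is nondecreasing in each variable beyond $1/\alpha$. On $[0,1/\alpha]$, $H$ agrees with $\widetilde H(\sigma)=\max_{\lambda\ge0}(\lambda^m\sigma-\lambda^n)$, a positive multiple of $\sigma^n$. It thus suffices to prove $\Gamma\ge0$ with $\widetilde H$ in place of $H$.

On a segment $(\sigma_1,\sigma_2)=(\mu+s,\mu-s)$ with $0\le s\le\mu$, the derivative of $\Gamma$ in $s$ vanishes at $s=0$. This derivative is concave, because $\widetilde H'''$ decreases when $2<n<3$. The minimum of $\Gamma$ is therefore at an endpoint, where $\sigma_2=0$ or $\sigma_1=\sigma_2$.

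Taking $\lambda=v^\beta$ shows that
$$v+\widetilde H(\sigma)\ge v^\alpha\sigma\qquad(v\ge0).\tag{18}$$
For $\sigma_2=0$, it is thus enough that
$$b\omega^\alpha\ge\theta.\tag{19}$$
For $\sigma_1=\sigma_2=\sigma$, either of the following is enough:
$$b(\omega/2)^\alpha\ge\theta,\qquad\text{or}\qquad b(\omega/4)^\alpha+\sqrt{\omega(b-\theta)/2}\ge\theta.\tag{20}$$
The first uses (18) with $v=\omega/2$. The second uses (18) with $v=\omega/4$, together with AM–GM for $\omega/2+(b-\theta)\sigma^2/b^2$.

*Verification of (19) and (20).* Let $Q=1+b+b^2/3$. Since $m\le2$, (13) and Jensen's inequality give $c/b\le Q^{m/2}$. Since $r\le1$ and $rm=1/\alpha$, weighted AM–GM gives
$$\omega=1-r+r\,\frac bc\ge\Big(\frac bc\Big)^r\ge Q^{-1/(2\alpha)}\ge Q^{-0.81}.\tag{21}$$
In particular, $\omega^\alpha\ge Q^{-1/2}$ and $\theta\le1-1/Q$. Hence
$$\frac{b\omega^\alpha}{\theta}\ge\frac{\sqrt Q}{1+b/3}.$$
The right side increases in $b$ from the value $1$, which proves (19). For $b\ge15$ it is at least $\sqrt{91}/6>2^{2/3}>2^\alpha$, which proves the first alternative in (20).

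Finally, let $1<b\le15$. The function $\kappa(b)=b/(Q^{0.81}-1)$ decreases, because $Q^{0.81}=(\sqrt Q)^{1.62}$ is convex in $b$ and equals $1$ at $b=0$. For $0<\kappa\le\kappa(b)$, (21) gives $\omega\ge\kappa/(b+\kappa)$ and $\theta\le b/(b+\kappa)$. The left side of the second alternative in (20), divided by $\theta$, is then at least
$$R(b,\kappa)=4^{-2/3}\,\frac{b+\kappa}{\sqrt Q}+\sqrt{\frac{\kappa(b+\kappa-1)}{2b}}.$$
For fixed $\kappa\le1$, both terms increase in $b\ge1$. Three intervals cover the range.

| $[b_0,b_1]$ | $\kappa$ | $\kappa(b_1)$ | $R(b_0,\kappa)$ |
|---|---|---|---|
| $[1,3]$ | $0.78$ | $>0.781$ | $>1.01$ |
| $[3,7]$ | $0.57$ | $>0.5705$ | $>1.02$ |
| $[7,15]$ | $0.39$ | $>0.398$ | $>1.01$ |

This establishes (20), and with it (8). ∎
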